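# Globally Optimal Job Scheduling and Multi-Unit Cooling of Homogeneous Data Centers without Idle Hot Spots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the workload distribution of a data center together with the supply temperatures of several cooling units is a nonconvex problem. We study it for fixed airflows, racks with a common power model, and units with a common coefficient of performance (COP). The COP must satisfy a curvature condition, which holds for the standard quadratic curve above 8.2 °C and for the Carnot curve. We prove that every KKT point at which no idle rack is at its temperature limit is a global optimum. An explicit storage function shows that no time-varying operation with the same average load uses less average power. When the airflow rules out such idle hot spots, the optimum can be approximated with polynomially many linear programs. A causal controller that may queue jobs then approaches it safely under unknown loads of bounded burstiness. When idle hot spots are allowed, periodic operation can beat every setpoint, and improving on the trivial approximation factor is NP-hard.

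## I. Introduction

Cooling accounts for a large part of the energy used by a data center. Computer room air conditioning (CRAC) units are more efficient when they supply warmer air, and how warm that air may be depends on where the jobs run. Large rooms have several units. These exchange air through the racks, so the setpoint of one unit changes the heat that the others must remove.

Thermal-aware scheduling began with heuristics [2], [3]. Later work posed the joint choice of workload and cooling as a nonconvex program. It has been treated by neighborhood search [4], by predictive control of several units without a guarantee of global optimality [5], and by linearization [6]. Hardness is known for versions with on/off utilizations [6].

Exact results need more structure. Van Damme, De Persis and Tesi [1] consider one unit and homogeneous racks. They reduce the steady-state problem to a linear program and characterize its solution when no rack is idle. They also give a convergent controller for constant load and inactive workload constraints. Ogura, Wan and Kasahara [7] obtain a convex predictive control problem by a logarithmic change of variables, for one supply temperature and no recirculation. A simple optimal policy for several units in a zonal model of a modular data center is given in [8].

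Two basic questions appear to be open for general recirculation. The reduction in [1] works because all heat is removed at one efficiency, so it does not tell us whether the optimum can be found with several units. It is also not known whether a steady state is the right target. Precooling, pulsing the supply air, or moving jobs between racks of different thermal inertia might save energy.

We answer both questions for homogeneous racks and units with a common COP that satisfies Assumption 1 below. The answers depend on *idle hot spots*, which are racks that carry no work and are still at their temperature limit. Neither of the two cases characterized in [1] has one.

Our first contribution is that every KKT point without an idle hot spot is optimal among all equilibria, and among all time-varying operations of the same average load (Theorem 1). This holds for any number of units and any connected recirculation pattern. If the airflow excludes idle hot spots, the same argument yields an algorithm with polynomially many linear programs (Theorem 2) and a safe, nearly optimal controller for varying loads (Theorem 3).

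Our second contribution shows that the hypothesis cannot be dropped. With idle hot spots, no polynomial algorithm has a better constant guarantee than an arbitrary feasible point, unless P = NP (Theorem 4). Steady operation can also be suboptimal (Example 2).

Certifying steady-state optimality by a storage function is a standard idea [9], [10]. The task here is to find one. Our construction adapts the Weierstrass field method of the calculus of variations, of which [11] gives a nonlocal version. The hardness proof borrows the use of cliques and Ramsey's bound from [15].

Sections II and III state the model and the problem. Section IV characterizes the optimum, Section V computes it, and Section VI gives the controller. Section VII treats idle hot spots.

**Notation:** There are $n$ racks, indexed by $i$, and $k$ units, indexed by $a,b$. Racks and units are both called nodes, indexed by $j,l$. Vector inequalities are componentwise, $s\vee s'=\max\{s,s'\}$, and $s_{+}$ and $s_{-}$ denote the largest and smallest supply temperatures allowed.

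## II. System model

### A. Power consumption of racks

As in [1], rack $i$ runs $D_i\in[0,D^i_{\max}]$ CPUs and consumes $P_i=v+wD_i$. The constants $v,w>0$ are common to all racks. Thus $v\le P_i\le p_i$, where the capacities $p_i>v$ may differ. Fixing the total workload fixes the *load* $d=\sum_iP_i$, so only the cooling power remains to be minimized.

### B. Thermodynamical model

Let $F_{jl}\ge0$ be the constant airflow from node $j$ to node $l$, in watts per degree. Air is conserved:
$$f_j:=\sum_lF_{lj}=\sum_lF_{jl}.$$
No air passes directly from a unit to a unit, and the graph of positive flows is strongly connected. Define $L$ by
$$(LT)_j=\sum_lF_{lj}(T_j-T_l),\qquad\text{so that}\qquad(L^T\psi)_j=\sum_lF_{jl}(\psi_j-\psi_l).$$

Let $T_i$ be the outlet temperature of rack $i$ and $m_i>0$ its heat capacity. Let $T_a$ be the supply temperature of unit $a$, which is a control input, and $Q_a$ the heat that this unit removes. Then
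$$m_i\dot T_i=P_i-(LT)_i,\qquad Q_a=-(LT)_a.\tag{1}$$
For $k=1$ this is the model of [1]. Summing over the nodes gives
$$\sum_aQ_a=d-\sum_im_i\dot T_i.\tag{2}$$

### C. Power consumption of the CRAC units

With $c=1/\mathrm{COP}$, the cooling power is
$$C=\sum_ac(T_a)Q_a.$$
Supply temperatures lie in $[s_-,s_+]$, where $s_-<s_+$ and $s_+$ is below every rack threshold $T^i_{\rm safe}$. Equation (1) is unchanged by a shift of the temperature scale, so we may choose its origin.

**Assumption 1.** The function $c$ is positive and $C^2$ on $[s_-,s_+]$, with $c'<0$. For some choice of origin with $s_->0$, the function
$$r(s)=-s\,c''(s)/c'(s)$$
is nondecreasing and at least $1$ on $[s_-,s_+]$.

We use this origin from now on.

**Example 1.** The curve of [2], also used in [1], is $\mathrm{COP}=0.0068T^2+0.0008T+0.458$ with $T$ in °C. With $s=T+1/17$ it reads $\alpha s^2+\beta$, and
$$r(s)=\frac{4\alpha s^2}{\alpha s^2+\beta}-1.$$
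This function is increasing and is at least $1$ for $T\ge8.2$ °C. An increasing affine COP, and any fixed fraction of the Carnot COP, have $r\equiv2$ for a suitable origin.

Extend $r$ to $(0,\infty)$ by its endpoint values, and extend $c$ by solving $sc''=-rc'$. Define
$$g(s)=-s\,c'(s)>0,\qquad x(s)=\int_{s_-}^sg(u)\,du,\qquad E(s,s')=\frac{c(s')-c(s)}{g(s)}.$$

**Property 1.** We have $c(s)\to\infty$ as $s\downarrow0$. For all $s,s'>0$, both $E(\rho s,\rho s')$ and $E(\rho s,s')$ are nondecreasing in $\rho>0$.

The proof is in Appendix A. For $\lambda>c(s_+)$ we write $s_\lambda$ for the solution of $c(s_\lambda)=\lambda$.

## III. Problem formulation

A solution of (1) with measurable inputs is *admissible* if $T_i(0)\ge s_-$ for all racks and
$$v\le P_i\le p_i,\qquad T_i\le T^i_{\rm safe},\qquad Q_a\ge0,\qquad s_-\le T_a\le s_+.\tag{3}$$
The condition $Q_a\ge0$ says that units cannot heat. Since $P_i>0$, rack temperatures stay in $[s_-,T^i_{\rm safe}]$.

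**Problem 1.** Find the least long-run average of $C$ over all admissible trajectories with a given average load, and approach it with a causal controller.

### A. Optimization problem

An *equilibrium* is a vector $T$ that satisfies (3) with $P_i=(LT)_i$ and $Q_a=-(LT)_a$. The steady-state problem is
$$C^*(d)=\min\Big\{\sum_ac(T_a)Q_a:\ T\text{ is an equilibrium},\ \sum_aQ_a=d\Big\}.\tag{4}$$
Its constraints are linear in $T$. Each term of the cost has Hessian determinant $-c'(T_a)^2<0$ in the variables $(T_a,Q_a)$. We write $d_{\max}$ for the largest load of an equilibrium.

### B. Idle hot spots

At an equilibrium, a rack is *idle* if $P_i=v$, *full* if $P_i=p_i$, and *hot* if $T_i=T^i_{\rm safe}$. An *idle hot spot* is a rack that is both idle and hot. A unit is *working* if $Q_a>0$, and *off* otherwise.

Sections V and VI use the following condition on the data. Let $\hat T$ equal $T^i_{\rm safe}$ on the racks and $s_+$ on the units.

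**Assumption 2.** For every rack, $(L\hat T)_i>v$.

With a common threshold this reads $\sum_aF_{ai}(T_{\rm safe}-s_+)>v$. Each rack then draws enough supply air to carry away its idle power. At a hot rack we have $(LT)_i\ge(L\hat T)_i$, so Assumption 2 excludes idle hot spots from every equilibrium.

## IV. Characterization of the optimal solution

### A. KKT optimality conditions

Let $\bar T$ be an equilibrium, with corresponding $\bar P,\bar Q,\bar d,\bar C$. Let $\lambda$ be the multiplier of the load constraint and $\psi_i$ the net multiplier of the bounds on $P_i$. Put $\psi_a=\lambda-c(\bar T_a)+\omega_a$, where $\omega_a$ is the multiplier of $Q_a\ge0$. Define
$$\zeta_a=\frac{(L^T\psi)_a}{g(\bar T_a)}-\frac{\bar Q_a}{\bar T_a}.\tag{5}$$
Differentiating the Lagrangian in $T$ shows that $\bar T$ is a KKT point of (4) exactly when some $(\lambda,\psi)$ satisfies:

- **(K1)** $(L^T\psi)_i\le0$, with equality unless rack $i$ is hot.
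- **(K2)** $\psi_i>0$ only if rack $i$ is full, and $\psi_i<0$ only if it is idle.
- **(K3)** $\psi_a\ge\lambda-c(\bar T_a)$, with equality if unit $a$ is working.
- **(K4)** $\zeta_a>0$ only if $\bar T_a=s_-$, and $\zeta_a<0$ only if $\bar T_a=s_+$.

The constraints are linear, so every local minimizer is a KKT point.

### B. Global and dynamic optimality

**Theorem 1.** Let Assumption 1 hold, and let $\bar T$ be a KKT point of (4) without an idle hot spot. Then there are $\lambda>0$ and a $C^1$ function $S$ of the rack temperatures such that every admissible trajectory satisfies, almost everywhere,
$$C-\bar C\ \ge\ \lambda(d-\bar d)+\dot S.\tag{6}$$
In particular:

1. $\bar T$ is a global minimizer of (4), and $C^*(d)\ge\bar C+\lambda(d-\bar d)$ for every feasible load $d$.
2. There is a constant $B$ such that every admissible trajectory and every $\tau>0$ satisfy
$$\int_0^\tau C\,dt\ \ge\ \tau\bar C+\lambda\int_0^\tau(d-\bar d)\,dt-B.$$

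The competing trajectories may have idle hot spots, defer work, and use knowledge of the future. The proof rests on one linear-algebra property, proved in Appendix B, and two lemmas.

**Property 2.** Suppose that $\psi\ge0$, that $\psi_a>0$ at all units, and that $(L^T\psi)_i\le0$ at all racks. Then there is a matrix $W\ge0$, with row sums at most $1$, with the following properties. Extend any values $y_a\ge0$ on the units to the racks by $y_i=\sum_aW_{ia}y_a$. Then:

1. The extension of $(\psi_a)$ is $\psi$.
2. $(L^Ty)_i\le0$ at every rack.
3. If $\psi_i=0$ then $y_i=0$, and if $(L^T\psi)_i=0$ then $(L^Ty)_i=0$.

**Lemma 1.** At an equilibrium, the lowest temperature is attained only at working units.

*Proof.* A coldest node has $(LT)_j\le0$, so it is not a rack. The temperature of a unit that is off is an average of rack temperatures, so it is not lowest either. ∎

The next lemma is the main step. It does not require (K4), which will allow us to use it away from the optimum.

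**Lemma 2.** Let Assumption 1 hold. Let an equilibrium $\bar T$ and a pair $(\lambda,\psi)$ satisfy (K1)–(K3). Suppose also that

- (a) $0\le\psi\le\lambda-c(s_+)$, and $\psi_a>0$ at every unit;
- (b) $(L^T\psi)_a=0$ at every unit where the inequality in (K3) is strict.

Then there is a $C^1$ function $S$ such that every admissible trajectory satisfies, almost everywhere,
$$C-\lambda d\ \ge\ \bar C-\lambda\bar d+\dot S+\sum_a\zeta_a\big[x(T_a\vee s_\lambda)-x(\bar T_a)\big].\tag{7}$$

*Proof.* We embed $\psi$ in a family of multipliers, obtained by scaling all temperatures by a common factor $\rho$. Each node then uses the member of the family that matches its own temperature.

*Step 1: the storage function.* Define $\theta_a$ by $c(\theta_a)=\lambda-\psi_a$. By (a) and (K3), $\theta_a>s_\lambda$ and $\bar T_a\le\theta_a\le s_+$. If $\theta_a>\bar T_a$, then $\bar Q_a=(L^T\psi)_a=\zeta_a=0$. For $\rho>0$ put
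$$y_a(\rho)=\max\{\lambda-c(\rho\theta_a),0\},\qquad y_i(\rho)=\sum_aW_{ia}y_a(\rho),$$
with $W$ from Property 2. Each $y_j$ is continuous, nonnegative and nondecreasing, and $y(1)=\psi$. Put
$$Y_j(\rho)=\int_1^\rho y_j(u)\,du,\qquad Z_j(\rho)=\rho\,y_j(\rho)-Y_j(\rho).$$
Since $Y_j$ is convex,
$$\rho'y_j(\rho)\le Y_j(\rho')+Z_j(\rho)\qquad\text{for all }\rho,\rho'>0,\tag{8}$$
with equality when $\rho'=\rho$. Along a trajectory let $\rho_j=T_j/\bar T_j$, and define
$$V=\sum_im_i\bar T_i\,Y_i(\rho_i),\qquad S=V-\lambda\sum_im_iT_i.$$

*Step 2: decoupling the nodes.* By (1),
$$\dot V+\sum_ay_a(\rho_a)Q_a=\sum_iy_i(\rho_i)P_i+\sum_{l,j}F_{lj}\bar T_l\,\rho_ly_j(\rho_j)-\sum_jf_j\bar T_j\,\rho_jy_j(\rho_j).$$
Apply (8) to the double sum, and its equality case to the last sum. Collecting terms by node gives
$$\dot V+\sum_ay_a(\rho_a)Q_a\ \le\ \sum_iy_i(\rho_i)P_i+\sum_jh_j(\rho_j),\tag{9}$$
where
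$$h_j(\rho)=-(L\bar T)_jZ_j(\rho)-\bar T_j\int_1^\rho(L^Ty(u))_j\,du.$$

*Step 3: the racks.* Taking $\rho'=1$ in (8) gives $Z_i\ge y_i$. Since $(L\bar T)_i=\bar P_i>0$,
$$y_i(\rho_i)P_i+h_i(\rho_i)\le y_i(\rho_i)(P_i-\bar P_i)-\bar T_i\int_1^{\rho_i}(L^Ty(u))_i\,du.$$
If rack $i$ is full at $\bar T$, then $P_i\le\bar P_i$. Otherwise $\psi_i=0$, and $y_i\equiv0$ by Property 2. In both cases the first term on the right is nonpositive.

If rack $i$ is hot at $\bar T$, then $\rho_i\le1$, while $(L^Ty)_i\le0$. Otherwise $(L^Ty)_i\equiv0$ by (K1) and Property 2. In both cases the second term is nonpositive. The racks therefore contribute at most $0$ to (9).

*Step 4: the units.* Put $\hat F_{ab}=\sum_iF_{ai}W_{ib}\ge0$ and $\kappa_a=f_a-\sum_b\hat F_{ab}\ge0$. Then
$$(L^Ty)_a=\sum_b\hat F_{ab}(y_a-y_b)+\kappa_ay_a.$$
By Property 1, the function
$$R_a(\rho)=\sum_b\hat F_{ab}E(\rho\theta_a,\rho\theta_b)+\kappa_aE(\rho\theta_a,s_\lambda)$$
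is nondecreasing. Because $y_b(\rho)\ge\lambda-c(\rho\theta_b)$, for $\rho\theta_a>s_\lambda$ we have
$$(L^Ty(\rho))_a\le g(\rho\theta_a)R_a(\rho),$$
with equality when $\rho\ge1$. In the same range, $Z_a'(\rho)=g(\rho\theta_a)$. Moreover,
$$\bar Q_a-\bar T_aR_a(1)=-\bar T_a\zeta_a.$$
This follows from (5) if $\theta_a=\bar T_a$, and both sides vanish otherwise. Since $(L\bar T)_a=-\bar Q_a$, we obtain
$$\begin{aligned}
h_a'(\rho)&\le-\bar T_a\zeta_a\,g(\rho\theta_a)&&\text{for }\rho>1,\\
h_a'(\rho)&\ge-\bar T_a\zeta_a\,g(\rho\theta_a)&&\text{for }s_\lambda/\theta_a<\rho<1,\\
h_a'(\rho)&\ge0&&\text{for }\rho<s_\lambda/\theta_a.
\end{aligned}$$
The last line holds because there $y_a=0$, so that $Z_a'=0$ and $(L^Ty)_a\le0$.

Now integrate from $1$ to $\rho_a$. We have $h_a(1)=\bar Q_a\psi_a$, and $\theta_a=\bar T_a$ whenever $\zeta_a\ne0$. Hence
$$h_a(\rho_a)\le\bar Q_a\psi_a-\zeta_a\big[x(T_a\vee s_\lambda)-x(\bar T_a)\big].$$

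*Step 5: conclusion.* By (K3), $\sum_a\bar Q_a\psi_a=\lambda\bar d-\bar C$. Also $\rho_a\theta_a\ge T_a$, so $y_a(\rho_a)\ge\lambda-c(T_a)$. Since $Q_a\ge0$, equation (2) shows that the left side of (9) is at least $\dot S+\lambda d-C$. Inserting the bounds of Steps 3 and 4 gives (7). ∎

*Proof of Theorem 1.* Suppose first that every working unit has $\bar T_a=s_+$. Then $\bar C=c(s_+)\bar d$, whereas always $C\ge c(s_+)\sum_aQ_a$. By (2), inequality (6) holds with $\lambda=c(s_+)$ and $S=-\lambda\sum_im_iT_i$.

Otherwise, let $b$ be a coldest node. By Lemma 1 it is a working unit, and $\bar T_b<s_+$. We verify (a) and (b) for the KKT multipliers.

By (K3), $\psi_a\ge\psi_b$ at every unit. By (K4), $\zeta_b\ge0$, so $(L^T\psi)_b>0$. Thus $\psi_b>\min\psi$, and the minimum of $\psi$ is attained only at racks. By strong connectivity, one of these racks sends air to a node with larger $\psi$, and so has $(L^T\psi)_i<0$. By (K1) this rack is hot. It is therefore not idle, and (K2) gives $\psi_i\ge0$. Hence $\psi\ge0$, and $\psi_a>0$ at every unit.

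In the same way, some maximizer $j$ of $\psi$ has $(L^T\psi)_j>0$. By (K1) it is a unit. If it were off, then $\zeta_j>0$ and $\bar T_j=s_-$, contradicting Lemma 1. So it is working, and
$$\max\psi=\lambda-c(\bar T_j)\le\lambda-c(s_+).$$
This proves (a), and also that $\lambda>c(s_+)>0$.

A unit with strict inequality in (K3) is off. It has $\bar T_a<s_+$ by (a), and $\bar T_a>s_-$ by Lemma 1. So (K4) gives $\zeta_a=0$, which proves (b).

Lemma 2 now applies, and (K4) makes every term of the sum in (7) nonnegative. This proves (6). Statement 1 follows by taking constant trajectories. Statement 2 follows by integration, since $S$ is bounded on the admissible temperatures. ∎

**Remark 1.** Under Assumptions 1 and 2, every KKT point of (4) is a global minimizer. Moreover, $C^*$ has a supporting line at every feasible load and is therefore convex. Monotonicity of the COP alone would not suffice. For one rack and one unit, $C^*(d)=d\,c(T_{\rm safe}-d/f)$ while the supply bounds are inactive, and this need not be convex.

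## V. Computation of the optimal solution

The absence of spurious KKT points does not itself bound the work needed to find one. Lemma 2 supplies such a bound, because it gives cutting planes in the coordinates $x(T_a)$. We use real arithmetic, with evaluations of $c$, $c'$, $x$, $c^{-1}$ and $x^{-1}$ at unit cost.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $nv\le d<d_{\max}$ and $0<\varepsilon<1$. Let $M\ge2$ be an upper bound on $\sum_jf_j$, $d_{\max}$ and $1/(d_{\max}-d)$. One can compute an equilibrium with load within $\varepsilon$ of $d$ and cooling power at most $C^*(d)+\varepsilon$ by solving
$$O\big(k^2\log^2(kM/\varepsilon)\big)$$
linear programs, each with $O(n+k)$ variables and constraints. The implied constant depends only on $c$ and $s_\pm$.

For an equilibrium $T$, write $J_\lambda(T)=C(T)-\lambda\,d(T)$. We apply $x$ to vectors of supply temperatures componentwise.

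**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\sigma\in[s_-,s_+]^k$. One linear program gives an equilibrium $T^\sigma$, which is $1$-Lipschitz in $\sigma$ in the maximum norm and satisfies $T^\sigma\ge\min_a\sigma_a$. If $\lambda>c(s_+)$ and $\min_a\sigma_a>s_\lambda$, a second linear program gives a vector $\zeta$ such that every equilibrium $T$ satisfies
$$J_\lambda(T)\ge J_\lambda(T^\sigma)+\sum_a\zeta_a\big[x(T_a\vee s_\lambda)-x(\sigma_a)\big].\tag{10}$$

*Proof.* Let $T^\sigma$ maximize $\sum_jT_j$ subject to
$$T_i\le T^i_{\rm safe},\qquad(LT)_i\le p_i,\qquad T_a\le\sigma_a,\qquad(LT)_a\le0.\tag{11}$$
This set is closed under componentwise maxima, so $T^\sigma$ is its greatest element. The set contains the constant vector $\min_a\sigma_a$, which gives the lower bound. Subtracting a constant from $T$ does not change $LT$, which gives the Lipschitz bound.

At every node, one of its two constraints is tight, since otherwise its temperature could be raised. So every rack is hot or full, and every unit is at its setpoint $\sigma_a$ or off. Assumption 2 gives $P_i>v$ at the hot racks. Thus $T^\sigma$ is an equilibrium.

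Next let $\psi$ minimize $\sum_j\psi_j$ subject to the following constraints:

- $\psi\ge0$;
- $\psi_a\ge\lambda-c(T^\sigma_a)$ at every unit;
- $(L^T\psi)_j\ge0$ at every rack that is not hot and every unit that is off.

This set is closed under componentwise minima and contains the constant vector $\lambda-c(s_+)$. So $\psi$ is its least element, and $\psi\le\lambda-c(s_+)$. Again some constraint is tight at every node. Hence $\psi_i=0$ at hot racks, and $(L^T\psi)_i=0$ at the other racks. Conditions (K1)–(K3), (a) and (b) follow, with $\bar T=T^\sigma$.

Apply (7) to constant trajectories. A unit with $T^\sigma_a<\sigma_a$ is off and so has $\zeta_a\ge0$. We may therefore replace $x(T^\sigma_a)$ by $x(\sigma_a)$, which gives (10). ∎

*Proof of Theorem 2.* Let $T^-$ be the equilibrium $T^\sigma$ for $\sigma\equiv s_+$. All its units are at $s_+$. Replacing every $p_i$ by $v$ in (11) gives another equilibrium with all units at $s_+$, whose load is $nv$. If $d\le d(T^-)$, a convex combination of the two has load $d$ and cost $c(s_+)d$, which is optimal. Assume from now on that $d(T^-)<d$, and fix a tolerance $\eta\in(0,1)$.

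*Minimizing $J_\lambda$.* Let $\lambda>c(s_+)$, and let $T^*$ minimize $J_\lambda$. The point $z^*=(x(T^*_a\vee s_\lambda))_a$ lies in the cube
$$K=[x(s_-\vee s_\lambda),\,x(s_+)]^k.$$
Run the central-cut ellipsoid method [12] on $K$, or bisection if $k=1$. At an interior query point $z=x(\sigma)$, discard the points $z'$ with $\zeta^T(z'-z)>0$. If $\zeta=0$, stop, since $T^\sigma$ is then optimal by (10). At any other query point, cut parallel to a face of $K$.

Each cut multiplies the volume by at most $e^{-1/(2k+2)}$. After $O(k^2\log(k/\delta))$ cuts, some interior point $z'$ of $z^*+\delta(K-z^*)$ has therefore been discarded, necessarily at an interior query. For that query, (10) gives
$$J_\lambda(T^\sigma)-J_\lambda(T^*)\le\zeta^T(z-z^*)\le\zeta^T(z'-z^*)\le\delta\,x(s_+)\|\zeta\|_1.$$
By (5), $\|\zeta\|_1=O((1+\lambda)M)$. A suitable $\delta$ thus makes the best queried equilibrium an $\eta$-minimizer of $J_\lambda$.

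*Finding the multiplier.* The equilibrium $T^-$ minimizes $J_{\lambda^-}$ for $\lambda^-=c(s_+)$. Put
$$\lambda^+=\frac{c(s_-)d_{\max}+1}{d_{\max}-d}.$$
Comparison with an equilibrium of load $d_{\max}$ shows that any $\eta$-minimizer $T^+$ of $J_{\lambda^+}$ has load at least $d$. Bisect on $\lambda$, keeping $\eta$-minimizers with $d(T^-)\le d\le d(T^+)$, until $\lambda^+-\lambda^-\le\eta$. Then $T^-$ and $T^+$ both minimize $J_{\lambda^+}$ to within $\eta(1+d_{\max})$. All their supply temperatures exceed $s_{\lambda^+}$.

*Meeting the load.* Let $x(\sigma)$ move along the segment between the points $(x(T^-_a))_a$ and $(x(T^+_a))_a$. By the maximality in (11), $T^\sigma$ equals $T^-$ and $T^+$ at the two ends. Apply (10) with $T=T^-$ and with $T=T^+$, and take the convex combination in which the sums cancel. This gives
$$J_{\lambda^+}(T^\sigma)\le\max\{J_{\lambda^+}(T^-),J_{\lambda^+}(T^+)\}$$
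on the whole segment. The load is $O(M)$-Lipschitz along the segment, so bisection finds a point with $|d(T^\sigma)-d|\le\eta$. At that point
$$C(T^\sigma)\le C^*(d)+\eta(1+d_{\max}+\lambda^+).$$
Since $\lambda^+=O(M^2)$, it suffices to take $\eta$ of order $\varepsilon/M^2$. Each bisection then has $O(\log(M/\varepsilon))$ steps, and the stated count follows. ∎

## VI. Job scheduling and cooling control

Suppose now that work arrives over time and may wait. Let $A(t)$ be the work that has arrived by time $t$, measured by the energy above idle that it requires, with $A(0)=0$. The backlog is
$$q(t)=A(t)-\int_0^t(d-nv)\,d\tau.$$
We assume bounded burstiness: for some $d_\infty\in(nv,d_{\max})$ and some $\beta$,
$$|A(t')-A(t)-(d_\infty-nv)(t'-t)|\le\beta\qquad\text{for all }t'\ge t.\tag{12}$$
The controller knows the model, but not $d_\infty$ or the future arrivals.

### A. Controller design

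Divide time into intervals of length $H$. At the start of each interval, choose a minimizer $\bar T$ of (4) for the load
$$\bar d=\min\{nv+q/H,\ d_{\max}\}.$$
During the interval apply
$$T_a=\min\Big\{\bar T_a,\ \frac1{f_a}\sum_iF_{ia}T_i\Big\},\qquad P_i=\min\Big\{\bar P_i,\ f_iT^i_{\rm safe}-\sum_jF_{ji}T_j\Big\}.\tag{13}$$
These laws use only the inlet temperature of each node.

**Theorem 3.** Let Assumptions 1 and 2 and condition (12) hold, and let $T_i(0)\in[s_-,T^i_{\rm safe}]$. For all sufficiently large $H$, the closed loop is admissible, $0\le q(t)=O(H)$, and
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau C\,dt\le C^*(d_\infty)+O(1/H).$$
Conversely, every admissible trajectory with $q(t)/t\to0$ has lower limiting average cost at least $C^*(d_\infty)$.

*Proof.* The converse is statement 2 of Theorem 1, applied to a minimizer for the load $d_\infty$.

While the rack temperatures lie in $[s_-,T^i_{\rm safe}]$, the laws (13) give $Q_a\ge0$ and $T_a\in[s_-,s_+]$. They give $P_i\ge v$ by Assumption 2. They also give $\dot T_i\le0$ at $T_i=T^i_{\rm safe}$, and $\dot T_i>0$ at $T_i=s_-$. So the closed loop is admissible.

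On one interval, write it as $m_i\dot T_i=\varphi_i(T)$, in the rack temperatures only. Each $\varphi_i$ is Lipschitz, concave, and nondecreasing in the other racks' temperatures. We have $\varphi(\bar T)=0$, and $\varphi_i\ge v$ when all racks are at $s_-$. Put $u_i=\bar T_i-s_-\ge v/f_i$. Concavity gives
$$\varphi_i(\bar T-\alpha u)\ge\alpha v\quad(0\le\alpha\le1),\qquad\varphi_i(\bar T+\alpha u)\le-\alpha v\quad(\alpha\ge0).$$
Let $\kappa=v/\max_im_i(T^i_{\rm safe}-s_-)$ and $\alpha_0=\max_if_i(T^i_{\rm safe}-s_-)/v$. The comparison principle for cooperative systems [13] gives
$$\bar T-e^{-\kappa t}u\ \le\ T(t)\ \le\ \bar T+\alpha_0e^{-\kappa t}u,$$
where $t$ is measured from the start of the interval. Hence the integrals of $|d-\bar d|$ and $|C-C^*(\bar d)|$ over an interval are bounded by a constant $B$, independent of $H$ and $\bar d$.

Since $d\le\bar d$, the backlog stays nonnegative. If an interval starts with $q\le H(d_{\max}-nv)$, it ends with
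$$|q-H(d_\infty-nv)|\le B+\beta.$$
For $H\ge(B+\beta)/(d_{\max}-d_\infty)$, the first condition therefore propagates by induction. Thus $q=O(H)$, and $|\bar d-d_\infty|\le(B+\beta)/H$ after the first interval. The convex function $C^*$ is Lipschitz near $d_\infty$, which gives the cost bound. ∎

## VII. Case study: idle hot spots

An idle hot spot has no work to shed, so it constrains the supply temperatures directly. We show that both conclusions of Theorem 1 can then fail.

### A. Complexity of the steady-state problem

Every equilibrium of load $d$ costs between $c(s_+)d$ and $c(s_-)d$. Any feasible point is therefore optimal to within the factor $c(s_-)/c(s_+)$. For the curve of Example 1 on $[10,25]$ °C, this factor is about $4.1$.

**Theorem 4.** Fix $c$ satisfying Assumption 1, and rational temperatures $s_-<s_+<T_{\rm safe}$. Without Assumption 2, it is NP-hard to approximate $C^*(d)$ within any constant factor $\gamma$ with $1\le\gamma<c(s_-)/c(s_+)$. This holds even when all racks have the same capacity and the same threshold.

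*Proof.* Choose an integer $\ell\ge2$ such that $s_0=s_-+(s_+-s_-)/\ell$ satisfies $c(s_0)/c(s_+)>\gamma$. Put $\delta=1/(2\ell)$. For a graph on $N$ vertices with independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge N^{1-\delta}$ from $\alpha\le N^\delta$ [14]. We may assume that $N$ is large. Put
$$\phi=\frac1{N(N^\ell+1)(T_{\rm safe}-s_-)},\qquad v=\ell\phi\,(T_{\rm safe}-s_0),\qquad p_i=1.$$
Take one unit for each vertex, and the following racks. All flows are equal in the two directions.

- Each unit has a main rack, with which it exchanges the flow $1/(T_{\rm safe}-s_+)$.
- Each $\ell$-clique has a rack that exchanges the flow $\phi$ with each of its units.
- One linking rack exchanges the flow $\phi$ with every unit.

The construction has polynomial size, and $nv\le1$ for large $N$. Let $\mu=\lceil N^{1-\delta}\rceil$ and $d=\mu+(n-\mu)v$, so that $\mu\le d\le\mu+1$.

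The main racks are always safe, and so is the linking rack when it is idle and $N$ is large. A clique rack can be safe only if the average supply temperature of its units is at most $s_0$. When it is idle, this condition is also sufficient. At any equilibrium, $Q_a$ differs from the power of the main rack of $a$ by at most $1/N$. The instance is feasible: set all units to $s_-$, fill $\mu$ main racks, and leave the others idle.

Suppose that there is an independent set of size $\mu$. Set its units to $s_+$ and fill their main racks. Set the other units to $s_-$ and leave all other racks idle. Each clique contains at most one warm unit, so all racks are safe. The warm units have $Q_a\ge1-1/N$. The cold units have $Q_a\ge0$, and together they remove at most $2$. Hence
$$C^*(d)\le(\mu+1)c(s_+)+2c(s_-).$$

Suppose instead that $\alpha\le N^\delta$. At any equilibrium, the units warmer than $s_0$ contain no $\ell$-clique. By the Erdős–Szekeres bound [16], their number is less than
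$$\binom{\alpha+\ell-1}{\ell-1}\le(\alpha+1)^{\ell-1}\le2^\ell\sqrt N.$$
Each of them removes at most $2$, so
$$C^*(d)\ge(\mu-2^{\ell+1}\sqrt N)\,c(s_0).$$
Since $\mu\ge N^{3/4}$, the ratio of the two bounds tends to $c(s_0)/c(s_+)>\gamma$. ∎

### B. Periodic operation

**Example 2.** Take one unit and three racks with a common threshold, each exchanging air only with the unit. Fix $s_0\in(s_-,s_+)$ and put $f_3=v/(T_{\rm safe}-s_0)$. Rack 3 then forces $T_a\le s_0$ at every equilibrium. Give racks 1 and 2 the same airflow, large enough that they never become hot, and let $m_1\ne m_2$. For $d=2P+v$ with $v<P<\min\{p_1,p_2\}$, we have $C^*(d)=c(s_0)d$.

Keep rack 3 idle, and apply $P_{1,2}=P\pm\alpha\cos t$ with $\alpha>0$ small. The load stays constant. With $T_a=s_0$, the periodic solution has $Q_a=d+\tilde Q(t)>0$. Here $\tilde Q$ is a sinusoid that does not depend on $m_3$, and it is nonzero because $m_1\ne m_2$.

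Now use the supply temperature
$$T_a=s_0+\varepsilon\,(\tilde Q(t)-\beta),\qquad\beta=\frac{f_3}{m_3}\max_t|\tilde Q(t)|.$$
The response of rack 3 to $\tilde Q$ has amplitude at most $\beta$, so the periodic solution is admissible for small $\varepsilon>0$. The mean of $Q_a$ is still $d$. Writing $\langle\cdot\rangle$ for the mean over a period,
$$\langle C\rangle=c(s_0)d+\varepsilon\,c'(s_0)\big(\langle\tilde Q^2\rangle-\beta d\big)+O(\varepsilon^2).$$
For large $m_3$ and small $\varepsilon$, this is strictly less than $C^*(d)$.

## VIII. Conclusions and future work

For homogeneous racks and a common COP satisfying Assumption 1, a KKT point without an idle hot spot is optimal among all admissible operations of the same average load. When the airflow excludes idle hot spots, this optimum can be computed efficiently and approached by a safe causal controller. In general, the steady-state problem admits no nontrivial constant approximation unless P = NP, and its solution need not be dynamically optimal.

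The results do not cover heterogeneous rack power models, units with different COP curves, or controlled airflows. Assumption 1 is sufficient, and we have not determined the exact class of COP curves for which Theorem 1 holds. The controller also needs the airflow matrix to compute its setpoints, and removing that requirement for several units remains open.

## IX. Appendix

### A. Proof of Property 1

We have $sg'(s)/g(s)=1-r(s)\le0$, so $g$ is nonincreasing. Hence
$$c(s)=c(s_-)+\int_s^{s_-}\frac{g(u)}u\,du\to\infty\qquad\text{as }s\downarrow0.$$
Next,
$$E(\rho s,\rho s')=\int_{s'/s}^1\frac{g(\beta\rho s)}{g(\rho s)}\frac{d\beta}\beta,\qquad\frac{\partial}{\partial\ln\rho}\ln\frac{g(\beta\rho s)}{g(\rho s)}=r(\rho s)-r(\beta\rho s).$$
If $s'\le s$, then $\beta\le1$ and the integrand is nondecreasing in $\rho$. If $s'>s$, the integrand is nonincreasing and the orientation of the integral is reversed. In both cases $E(\rho s,\rho s')$ is nondecreasing.

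Finally, $E$ is decreasing in its second argument. For $\rho_2\ge\rho_1$ it follows that
$$E(\rho_2s,s')\ge E(\rho_2s,s'\rho_2/\rho_1)\ge E(\rho_1s,s').\qquad∎$$

### B. Proof of Property 2

Put $\alpha_i=0$ if $\psi_i=0$, and $\alpha_i=f_i\psi_i/\sum_lF_{il}\psi_l$ otherwise. Since $(L^T\psi)_i\le0$, we have $0\le\alpha_i\le1$. Given the values $y_a$, consider the equations
$$y_i=\alpha_i\sum_l\frac{F_{il}}{f_i}\,y_l\qquad\text{for all racks }i.\tag{14}$$
They describe a Markov chain that survives at rack $i$ with probability $\alpha_i$, then follows the air, and stops at the first unit it meets. By strong connectivity the chain terminates almost surely. So (14) has the unique solution $y_i=\sum_aW_{ia}y_a$, where $W_{ia}$ is the probability of stopping at unit $a$ when starting from rack $i$.

The vector $\psi$ solves (14), which proves statement 1. From (14),
$$-(L^Ty)_i=(1-\alpha_i)\sum_lF_{il}y_l,$$
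which proves statement 2. Both $y_i$ and $-(L^Ty)_i$ are linear functions of $(y_a)$ with nonnegative coefficients. If such a function vanishes at the strictly positive vector $(\psi_a)$, it vanishes identically. This proves statement 3. ∎

## References

[1] T. Van Damme, C. De Persis and P. Tesi, "Optimized thermal-aware job scheduling and control of data centers," arXiv:1611.00522, 2016.

[2] J. Moore, J. Chase, P. Ranganathan and R. Sharma, "Making scheduling 'cool': temperature-aware workload placement in data centers," *USENIX Annual Technical Conference*, 2005.

[3] Q. Tang, S. K. S. Gupta and G. Varsamopoulos, "Energy-efficient thermal-aware task scheduling for homogeneous high-performance computing data centers: a cyber-physical approach," *IEEE Trans. Parallel Distrib. Syst.*, vol. 19, 2008.

[4] P. Cremonesi, A. Sansottera and S. Gualandi, "On the cooling-aware workload placement problem," *AAAI Workshops*, 2011.

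[5] L. Parolini, B. Sinopoli, B. H. Krogh and Z. Wang, "A cyber-physical systems approach to data center modeling and control for energy efficiency," *Proc. IEEE*, vol. 100, 2012.

[6] S. Rostami, D. G. Down and G. Karakostas, "Linearized data center workload and cooling management," arXiv:2304.04731, 2023.

[7] M. Ogura, J. Wan and S. Kasahara, "Model predictive control for energy-efficient operation of data centers with cold aisle containments," arXiv:1806.03375, 2018.

[8] S. Mozaffari, G. Badawy and D. Down, "Integrated control of multiple data centre cooling units," *IEEE CCECE*, 2020.

[9] J. C. Willems, "Dissipative dynamical systems, part I: general theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[10] D. Angeli, R. Amrit and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[11] X. Cabré, I. U. Erneta and J.-C. Felipe-Navarro, "A Weierstrass extremal field theory for the fractional Laplacian," *Adv. Calc. Var.*, vol. 17, 2024.

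[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[14] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.

[15] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, 2004.

[16] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.
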